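# A Short Convergence Proof for DiffOP via a Single Change of Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

DiffOP trains an optimization-based controller by policy gradients with truncated Gaussian exploration. Its main theorem asserts that the iterates approach stationarity with high probability. We give a short analysis that expands the likelihood ratio of two consecutive policies, with no differentiation under an integral and no Hessian of the expected cost. The analysis also shows that the theorem is false as printed, so it cannot be proved verbatim. The printed bound omits a term caused by the moving truncation window, and the printed batch size can be too small when the tolerance exceeds one. We prove a corrected theorem for the same algorithm, assumptions and stepsize, for every window and every tolerance. The additional term is sharp up to an absolute constant. When that term is small relative to the tolerance and the tolerance is at most one, we recover the printed bound with its original constants.

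## Introduction

Many control systems choose their actions by solving a planning problem whose cost and dynamics models are only approximate. Reinforcement learning can tune these models against the cost incurred on the real system. It is then important to know whether the tuning converges.

Bian, Feng, and Shi (2024) study this question for their algorithm DiffOP. Their Theorem 1 assumes bounded policy sensitivities and bounded trajectory costs, which determine constants $L_C$ and $G$ recalled in (5) below. For any $\epsilon>0$, $\nu\in(0,1)$ and number of iterations $K$, it prescribes the stepsize and batch size

$$
\eta=\frac1{4L_C},\qquad N=\frac{2G^2}{\epsilon^2}\log\frac{2Kd}{\nu}. \tag{1}
$$

It asserts that, with probability at least $1-\nu$,

$$
\min_{0\le k<K}\|\nabla C(\theta^{(k)})\|^2\le\frac{16L_C\Delta}{K}+3\epsilon. \tag{2}
$$

Here $C$ is the expected cost, $\theta^{(k)}\in\mathbb R^d$ are the iterates, and $\Delta=C(\theta^{(0)})-\inf C$.

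Their proof follows the standard route. It differentiates the trajectory integral once to identify the gradient, differentiates again to bound the Hessian, and combines the descent lemma with a vector concentration bound. However, the support of the trajectory distribution moves with $\theta$, and both differentiations omit the resulting boundary terms.

We instead compare $C(\theta+v)$ with $C(\theta)$ directly. This leads to three contributions:

- **A simpler argument.** One expansion, based on $|e^y-1-y|\le y^2$ for $|y|\le1$, replaces the policy gradient identity, the Hessian bounds and the descent lemma. The only concentration tool is McDiarmid's inequality.
- **A corrected guarantee.** We prove a bound of the form (2) with an explicit boundary term $8b^2$. The batch size is independent of $d$ and scales as $G^2/\epsilon$ rather than $G^2/\epsilon^2$. The claim (1)–(2) follows whenever $16b^2\le\epsilon\le1$.
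- **Necessity of the corrections.** The claim (1)–(2) has a counterexample whenever $b^2>27\epsilon$. The restriction on large $\epsilon$ cannot be dropped either.

## Related Work

**Convergence of Policy Gradients.** The usual analysis of REINFORCE (Williams 1992) first establishes smoothness of the objective and then applies nonconvex stochastic gradient theory (Ghadimi and Lan 2013; Papini et al. 2018; Yuan, Gower, and Lazaric 2022). The shortest high-probability treatment of the second stage that we know is by Zhu, Heath, and Mitra (2026). It assumes smoothness and unbiased gradients, both of which can fail for DiffOP.

Our concentration and telescoping steps are standard. Applying McDiarmid's inequality to the error of an empirical vector mean appears in Shawe-Taylor and Cristianini (2004). The polarization step is used by Li et al. (2021) and by Ajalloeian and Stich (2020), who also study error floors caused by bias. Working from an approximate first-order model is in the spirit of Devolder, Glineur, and Nesterov (2014).

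**Likelihood Ratios and Moving Supports.** Direct comparison of two policies underlies the improvement bounds of Kakade and Langford (2002) and Schulman et al. (2015). Closest to our expansion, Ghosh, Machado, and Le Roux (2020) apply a scalar inequality to the trajectory likelihood ratio, assuming nested supports. It is known that parameter-dependent supports bias score-function estimators (Mohamed et al. 2020). Lee, Yu, and Yang (2018) separate interior and boundary contributions for reparameterization gradients. What we add is a finite-step estimate for DiffOP that handles both contributions, together with matching counterexamples.

## DiffOP: Policy and Learning Problem

### Nominal Actions

A trajectory $\tau=(x_0,u_0,\dots,u_{T-1},x_T)$ starts from $x_0\sim\mathcal D$ and follows the true dynamics $x_{t+1}=f(x_t,u_t)$, with $u_t\in\mathbb R^m$. It is therefore determined by $x_0$ and the actions. Its total cost is $L(\tau)$.

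Every $h$ steps, the controller solves a planning problem with parameters $\theta\in\mathbb R^d$ from the current state $x$. The solution is a sequence of actions $u_i^\star(x;\theta)$. If $t'\le t$ is the latest planning time, the nominal action at time $t$ is $u_t^\star(\theta):=u^\star_{t-t'}(x_{t'};\theta)$. It depends on $\tau$ only through $(x_0,u_0,\dots,u_{t-1})$. Whenever we vary $\theta$ in $u_t^\star(\theta)$, we hold $\tau$ fixed. All maps are assumed measurable.

### Truncated Gaussian Exploration

Each coordinate of the nominal action is perturbed by $\mathcal N(0,\sigma^2)$ noise truncated to $[-\beta\sigma^2,\beta\sigma^2]$. Set

$$
r=\beta\sigma,\qquad Z=\int_{-r}^re^{-z^2/2}\,dz,\qquad p(z)=\frac{e^{-z^2/2}}{Z}\,\mathbf 1\{|z|\le r\}.
$$

Under the trajectory law $\mathbb P_\theta$, the residuals $z_t(\theta)=(u_t-u_t^\star(\theta))/\sigma$ have independent coordinates with density $p$, drawn independently of the past. Given $x_0$, the actions thus have joint density

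$$
(\sigma Z)^{-mT}\exp\Big(-\frac12\sum_{t=0}^{T-1}\|z_t(\theta)\|^2\Big)\mathbf 1_{\Omega_\theta},
\qquad \Omega_\theta=\{\tau:\max_t\|z_t(\theta)\|_\infty\le r\}. \tag{3}
$$

The learning objective is $C(\theta)=\mathbb E_\theta[L]$.

**Remark 1.** We follow the conventions used in the proofs of Bian, Feng, and Shi: truncation means conditioning, and $T$ counts the actions. Batch sizes are rounded up. Since $C$ need not be differentiable everywhere, we read $\|\nabla C(\theta)\|$ as $\limsup_{v\to0}|C(\theta+v)-C(\theta)|/\|v\|$. This is the usual gradient norm wherever the gradient exists.

## The Algorithm

Define

$$
s_\theta(\tau)=\frac1{\sigma^2}\sum_{t=0}^{T-1}[\nabla_\theta u_t^\star(\theta)]^{\mathsf T}\big(u_t-u_t^\star(\theta)\big),\qquad g(\theta)=\mathbb E_\theta[L\,s_\theta].
$$

At iteration $k$, DiffOP draws $N$ fresh independent trajectories from $\mathbb P_{\theta^{(k)}}$ and sets

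$$
\hat g_k=\frac1N\sum_{n=1}^NL(\tau^{(n)})\,s_{\theta^{(k)}}(\tau^{(n)}),\qquad
\theta^{(k+1)}=\theta^{(k)}-\eta\hat g_k. \tag{4}
$$

The conditional mean of $\hat g_k$ is $g(\theta^{(k)})$. We do not assume that $g=\nabla C$.

## Non-Asymptotic Convergence Analysis

### Convergence for Every Truncation Width

We use the two assumptions of the original theorem, except that $\mathcal D$ need not have bounded support. Norms of derivatives are operator norms.

**Assumption 1 (Bounded sensitivity).** Each $u_i^\star(x;\cdot)$ is twice differentiable, with $\|\nabla_\theta u_i^\star\|\le M_{u1}$ and $\|\nabla_\theta^2u_i^\star\|\le M_{u2}$ for all $i,x,\theta$.

**Assumption 2 (Bounded cost).** Every trajectory satisfies $|L(\tau)|\le M_L$.

All three bounds are positive. The constants in (1) are given by

$$
B=\sqrt m\,\beta TM_{u1},\qquad G=M_LB,\qquad
L_C=M_L\Big(\sqrt m\,\beta TM_{u2}+\frac{TM_{u1}^2}{\sigma^2}+B^2\Big). \tag{5}
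$$

On $\Omega_\theta$ we have $\|s_\theta\|\le B$, and hence $\|Ls_\theta\|\le G$. We need one further constant, proportional to the noise density at the edge of the window:

$$
b=\frac{3G\,p(r)}{r}=\frac{3\sqrt m\,TM_LM_{u1}}{\sigma}\,p(r).
$$

**Proposition 1 (One-step expansion).** *Under Assumptions 1 and 2, for all $\theta$ and all $\|v\|\le1/(4B)$,*

$$
\big|C(\theta+v)-C(\theta)-\langle g(\theta),v\rangle\big|\le b\|v\|+L_C\|v\|^2. \tag{6}
$$

*Proof.* See Appendix A. Expanding the ratio of the Gaussian factors in (3) produces the three terms of $L_C$. Trajectories that enter or leave the window produce $b$. ∎

**Theorem 1 (Convergence of DiffOP).** *Let Assumptions 1 and 2 hold, and let $\epsilon>0$, $\nu\in(0,1)$ and $K\ge1$. Run (4) with*

$$
\eta=\frac1{4L_C},\qquad N\ge\frac{2G^2}{\epsilon}\log\frac{2K}{\nu}.
$$

*With probability at least $1-\nu$,*

$$
\frac1K\sum_{k=0}^{K-1}\|\nabla C(\theta^{(k)})\|^2\le\frac{10L_C\Delta}{K}+\frac{5\epsilon}2+8b^2. \tag{7}
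$$

*In particular, if $16b^2\le\epsilon\le1$, then the parameters (1) give the bound (2) with probability at least $1-\nu$.*

*Proof.* See Appendix B, which substitutes $v=-\eta\hat g_k$ into (6) and sums over $k$. ∎

**Remark 2.** The constant $b$ enters only through (6). The original argument rests on the assertions that $g=\nabla C$ and that $\nabla C$ is $L_C$-Lipschitz. On any instance where these are true, (6) holds with $b=0$, and Appendix B gives (2) for all $\epsilon\le1$ with no condition on the window.

### A Sufficient Condition for a Small Boundary Term

If $r\ge1$, then $Z\ge\int_{-1}^1(1-z^2/2)\,dz=5/3$, so $b\le2\sqrt m\,TM_LM_{u1}e^{-r^2/2}/\sigma$. Hence $16b^2\le\epsilon$ as soon as

$$
\beta^2\sigma^2\ge\max\Big\{1,\ \log\frac{64\,mT^2M_L^2M_{u1}^2}{\sigma^2\epsilon}\Big\}.
$$

With equality here and the other constants fixed, $L_C=\mathcal O(\log\epsilon^{-1})$ as $\epsilon\to0$. DiffOP then reaches squared gradient norm $\mathcal O(\epsilon)$ within $\mathcal O(\epsilon^{-1}\log\epsilon^{-1})$ iterations.

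## Counterexamples to the Unrestricted Statement

All examples have $d=1$ and $\theta^{(0)}=0$. The planner is unconstrained, with zero terminal cost and stage cost $\|u-a\theta\mathbf 1\|^2$, where $a=M_{u1}/\sqrt m$ and $\mathbf 1$ is the all-ones vector. Thus $u_t^\star(\theta)=a\theta\mathbf 1$, and Assumption 1 holds.

### A Smooth Scalar Example

Let $m=T=\sigma=M_L=M_{u1}=M_{u2}=1$ and $L=\sin u_0$. Take $\beta=0.01$, the value used in the DiffOP experiments. Then $C(\theta)=c\sin\theta$ with $c=\mathbb E\cos z_0\in[\cos0.01,1]$. Also $\Delta\le1$ and $L_C=1.0101$.

Each update has length at most $\eta G<1/400$. For $K=100$, every iterate therefore lies in $[-1/4,1/4]$, where $C'(\theta)^2>0.9$. For $\epsilon\le0.1$, the right side of (2) is below $0.5$. Thus (2) fails with probability one, whatever the batch size. The same calculation applies if the noise is projected onto the window instead of conditioned on it.

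### Necessity of Both Corrections

**Proposition 2 (Sharpness).**

1. *For all $m,T,\sigma,\beta,M_L,M_{u1},M_{u2}$, there is an instance satisfying Assumptions 1 and 2 on which $|C'(\theta^{(k)})|=b/3$ for all $k$ almost surely, for every $N$ and $\eta$.*
2. *There is an instance satisfying Assumptions 1 and 2, with a choice of $K$, $\nu$ and $\epsilon>\max\{1,16b^2\}$, on which (2) fails with probability greater than $\nu$ under the parameters (1).*

*Proof.* Both instances are constructed in Appendix C. ∎

By the first part, the term $8b^2$ in (7) cannot be reduced below $b^2/9$, and (2) fails for large $K$ whenever $b^2>27\epsilon$. Our condition $16b^2\le\epsilon$ is therefore necessary up to an absolute constant.

## Conclusion

A single likelihood-ratio expansion suffices to analyze DiffOP without establishing smoothness of its objective. It explains the constant $L_C$, identifies the error floor caused by truncation, and recovers the original guarantee when $16b^2\le\epsilon\le1$. For narrow windows, a guarantee without this floor requires stronger assumptions or a different algorithm.

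## A. Proof of Proposition 1: One-step expansion

Let $\theta'=\theta+v$, $z_t=z_t(\theta)$ and $\delta_t=(u_t^\star(\theta')-u_t^\star(\theta))/\sigma$, so that $z_t(\theta')=z_t-\delta_t$. By Assumption 1, on every trajectory,

$$
\|\delta_t\|\le\frac{M_{u1}\|v\|}{\sigma},\qquad r\sum_t\|\delta_t\|_1\le B\|v\|\le\frac14. \tag{8}
$$

The ratio of the Gaussian factors in (3) at $\theta'$ and at $\theta$ is

$$
W=e^{y-q},\qquad y=\sum_t\langle z_t,\delta_t\rangle,\qquad q=\frac12\sum_t\|\delta_t\|^2.
$$

On $\Omega_\theta$, (8) gives $|y|\le B\|v\|\le1/4$, and hence $W\le e^y\le e^{1/4}$.

**Interior.** On $\Omega_\theta$,

$$
\begin{aligned}
|W-1-\langle s_\theta,v\rangle|
&\le e^y(1-e^{-q})+|e^y-1-y|+|y-\langle s_\theta,v\rangle|\\
&\le2q+y^2+\sum_t\|z_t\|\frac{M_{u2}\|v\|^2}{2\sigma}\\
&\le\Big(\frac{TM_{u1}^2}{\sigma^2}+B^2+\frac{\sqrt m\,\beta TM_{u2}}2\Big)\|v\|^2.
\end{aligned}
$$

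The second line uses Taylor's theorem for $u_t^\star$, and the third uses $\|z_t\|\le\sqrt m\,\beta\sigma$. Multiplying by $|L|\le M_L$ and taking expectations gives

$$
\big|\mathbb E_\theta[LW]-C(\theta)-\langle g(\theta),v\rangle\big|\le L_C\|v\|^2. \tag{9}
$$

**Boundary.** On $\Omega_\theta\cap\Omega_{\theta'}$ we have $d\mathbb P_{\theta'}=W\,d\mathbb P_\theta$. Therefore

$$
C(\theta')-\mathbb E_\theta[LW]=\mathbb E_{\theta'}\big[L\,\mathbf 1_{\Omega_\theta^c}\big]-\mathbb E_\theta\big[LW\,\mathbf 1_{\Omega_{\theta'}^c}\big]. \tag{10}
$$

Under $\mathbb P_\theta$, condition on $(x_0,u_0,\dots,u_{t-1})$. This fixes $\delta_t$, while each coordinate $z_{t,j}$ still has density $p$. The event $|z_{t,j}-\delta_{t,j}|>r$ requires $z_{t,j}$ to lie within $|\delta_{t,j}|$ of one endpoint of $[-r,r]$, determined by the sign of $\delta_{t,j}$. On that interval, $r^2-z^2\le2r|\delta_{t,j}|\le1/2$ by (8), so $p(z)\le e^{1/4}p(r)$. The event thus has conditional probability at most $e^{1/4}p(r)|\delta_{t,j}|$. Taking expectations, summing over $t,j$ and using (8), we obtain

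$$
\mathbb P_\theta(\Omega_{\theta'}^c)\le e^{1/4}\,\frac{p(r)}r\,B\|v\|.
$$

Exchanging $\theta$ and $\theta'$ gives the same bound for $\mathbb P_{\theta'}(\Omega_\theta^c)$. Hence the absolute value of (10) is at most

$$
(e^{1/4}+e^{1/2})\,\frac{G\,p(r)}r\,\|v\|\le b\|v\|.
$$

Together with (9), this proves (6). ∎

## B. Proof of Theorem 1: Convergence of DiffOP

We use the following inequality of McDiarmid (1989). Let $\xi$ be a real function of $N$ independent random variables, and suppose that changing any one of them changes $\xi$ by at most $c$. Then $\mathbb P(\xi>\mathbb E\xi+\lambda)\le\exp(-2\lambda^2/(Nc^2))$ for all $\lambda\ge0$.

**Sampling error.** Write $g_k=g(\theta^{(k)})$ and $\xi_k=\|\hat g_k-g_k\|$, and condition on the earlier batches. Then $\hat g_k$ is an average of $N$ independent vectors with mean $g_k$ and norm at most $G$. So $\mathbb E\xi_k\le(\mathbb E\xi_k^2)^{1/2}\le G/\sqrt N$, and McDiarmid's inequality applies with $c=2G/N$. With probability at least $1-\nu/K$,

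$$
\xi_k^2\le\frac{G^2}N\Big(1+\sqrt{2\log(K/\nu)}\Big)^2\le\frac{G^2}{N}\Big(2+4\log\frac K\nu\Big)\le\frac{4G^2}N\log\frac{2K}\nu\le2\epsilon.
$$

By a union bound, this holds for all $k<K$ with probability at least $1-\nu$. We work on that event.

**Telescoping.** Write $C_k=C(\theta^{(k)})$. Since $L_C\ge GB$, we have $\|\eta\hat g_k\|\le G/(4L_C)\le1/(4B)$. Apply (6) with $v=-\eta\hat g_k$, and use $b\|\hat g_k\|\le b^2+\frac14\|\hat g_k\|^2$:

$$
\begin{aligned}
4L_C(C_{k+1}-C_k)
&\le-\langle g_k,\hat g_k\rangle+b\|\hat g_k\|+\tfrac14\|\hat g_k\|^2\\
&\le-\langle g_k,\hat g_k\rangle+\tfrac12\|\hat g_k\|^2+b^2\\
&=\tfrac12\xi_k^2-\tfrac12\|g_k\|^2+b^2.
\end{aligned}
$$

Thus $\|g_k\|^2\le8L_C(C_k-C_{k+1})+2\epsilon+2b^2$. Letting $v\to0$ in (6) gives $\|\nabla C(\theta^{(k)})\|\le\|g_k\|+b$, so

$$
\|\nabla C(\theta^{(k)})\|^2\le\tfrac54\|g_k\|^2+5b^2\le10L_C(C_k-C_{k+1})+\tfrac52\epsilon+\tfrac{15}2b^2.
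$$

Averaging over $k$ and using $C_0-C_K\le\Delta$ proves (7).

If $\epsilon\le1$, the batch size in (1) meets the requirement of the theorem. If also $16b^2\le\epsilon$, then $\frac52\epsilon+8b^2\le3\epsilon$, and (2) follows. ∎

## C. Proof of Proposition 2: Sharpness

**Part 1.** Use the planner $u_t^\star(\theta)=a\theta\mathbf 1$ with $a=M_{u1}/\sqrt m$. Let the true state start at zero and record the time and the past actions. At the final time, charge

$$
L=M_L\Big(\mathbf 1\{\max_{t,j}u_{t,j}>\sigma r\}-\mathbf 1\{\min_{t,j}u_{t,j}<-\sigma r\}\Big).
$$

Under $\mathbb P_0$ this cost vanishes almost surely. Every update is therefore zero, and $\theta^{(k)}=0$ for all $k$.

Let $F$ be the distribution function of $p$. By symmetry $C$ is odd, and for $\theta\ge0$,

$$
C(\theta)=M_L\big(1-F(r-a\theta/\sigma)^{mT}\big).
$$

Hence $C$ attains its minimum $-M_L$ and is differentiable at zero, with $C'(0)=M_L\,mT\,a\,p(r)/\sigma=b/3$.

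**Part 2.** Let $m=T=\sigma=M_{u1}=M_{u2}=1$, and let $\beta$ be a large integer. Take

$$
M_L=K=\beta^3,\qquad L=M_L\mathbf 1\{u_0>0\},\qquad\nu=2^{-K},\qquad\epsilon=G\sqrt{2\log(2K/\nu)}.
$$

Then $G=\beta^4$, and (1) prescribes $N=1$. As $\beta\to\infty$, we have $\epsilon=\Theta(\beta^{11/2})$ and $b=3\beta^3p(\beta)\to0$. Thus $\epsilon>\max\{1,16b^2\}$ for large $\beta$.

At $\theta=0$, the sampled cost is zero with probability $1/2$. With probability at least $2^{-(K-1)}>\nu$, all of $\theta^{(0)},\dots,\theta^{(K-1)}$ therefore equal zero. Since $C(\theta)=M_LF(\theta)$, the left side of (2) is then

$$
M_L^2\,p(0)^2\ge\frac{\beta^6}{2\pi}.
$$

On the other hand, $\Delta=M_L/2$ and $L_C=\beta^3(1+\beta+\beta^2)$. The right side of (2) is $8L_C+3\epsilon=\mathcal O(\beta^{11/2})$, so (2) fails on this event for large $\beta$. ∎
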